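# Sharp Bias Expansions Of Every Order For Smooth Z-Estimators In Growing Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract:** We expand the bias of a Z-estimator of a $p$-dimensional parameter, based on $n$ independent observations, in integer powers of $p/n$. Suppose that the normalized estimating functions and their first $s\ge2$ derivatives have $2s^2$ bounded moments in every fixed direction, locally uniformly in the parameter, and that the root is stable. Then, for all $p\le n$ and $\ell<s/2$, the $\ell$-th term has Euclidean norm $O((p/n)^\ell)$, and the remainder after these terms is $O((p/n)^{s/2})$. There are no logarithmic factors, and we show that the rate is optimal. With four derivatives, the first order bias formula thus has error $O(p^2/n^2)$. Peng obtained $O(p^{5/2}n^{-3/2}+p^{7/2}n^{-2})$ for $p=o(n^{4/7})$, under conditions on matrix norms. We derive stability from a one-sided condition on the Jacobian and a mild bound on the estimator, and we allow $p$ to be replaced by an effective dimension. The results are applied to random design generalized linear models with bounded score derivatives, and to ridge logistic regression.

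**AMS 2000 subject classifications:** Primary 62F12; secondary 62E20, 62J12.

**Keywords and phrases:** Bias expansion; Cumulants; Effective dimension; Estimating equations; Growing dimension.

## 1. Introduction

Consider independent observations $z_1,\dots,z_n$, not necessarily identically distributed, and smooth $\mathbb R^p$-valued functions $\psi_i(\beta)=\psi_i(z_i;\beta)$ of $\beta\in\mathbb B\subset\mathbb R^p$. All of these may change with $n$. A Z-estimator $\hat\beta$ is obtained from the general estimating equations (GEE)

$$\Psi_n(\beta)=\sum_{i=1}^n\psi_i(\beta)=0,\tag{1.1}$$

and is given a default value when no suitable root exists. Its target $\beta_0$ satisfies $\mathbb E\Psi_n(\beta_0)=0$. We study $\mathrm{Bias}(\hat\beta)=\mathbb E\hat\beta-\beta_0$.

For fixed $p$, the leading term $b_1$ of the bias is classical. See Cox and Snell (1968)[8], Efron (1975)[9], McCullagh (1987)[14] and Cordeiro and McCullagh (1991)[7] for likelihood equations, and Rilstone, *et al.* (1996)[17] for general ones. Rigorous stochastic expansions of higher order can be found in Bhattacharya and Ghosh (1978)[1].

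Our starting point is the work of Peng [16], who lets $p$ grow and assumes three derivatives. When the expected Jacobian is of order $n$, his main theorem gives

$$\mathrm{Bias}(\hat\beta)=b_1+O(p^{9/2}n^{-3/2}),\qquad p=o(n^{4/13}).$$

Under stronger conditions he obtains the remainder $O(p^{5/2}n^{-3/2}+p^{7/2}n^{-2})$ for $p=o(n^{4/7})$.

Two other results are close to ours. Lin, *et al.* (2024)[12] treat i.i.d. data with exponential-type tails in each direction. They expand a scalar functional of $\hat\beta$ up to its first order bias, with error $\sqrt p/n+(p/n)^{3/2}$ times a power of $\log n$. Their bound holds with high probability and requires $n\gtrsim p^{3/2}$, again up to logarithms. Spokoiny (2026)[18] obtains a two-term expansion with error $(d/n)^{3/2}$, where $d$ is an effective dimension, for convex models whose Jacobian is nonrandom.

More is known for special structures. For smooth functionals of a mean, debiasing to order $(d/n)^{s/2}$ is well developed; see Koltchinskii and Zhilova (2021)[10] and Chang and Kuchibhotla (2026)[6]. For logistic regression with Gaussian design, Sur and Candès (2019)[19] describe the bias when $p/n$ has a positive limit.

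In this article, we prove that for every $s\ge2$ and all $p\le n$,

$$\mathrm{Bias}(\hat\beta)=\sum_{1\le\ell<s/2}b_\ell+O\big((p/n)^{s/2}\big),\qquad\|b_\ell\|=O\big((p/n)^\ell\big),\tag{1.2}$$

and that these rates are optimal. We need two assumptions: the estimating functions and $s$ of their derivatives have $2s^2$ bounded moments in each fixed direction, and the root is stable. The Jacobian may be random and non-symmetric, and $p$ may be replaced by an effective dimension. We also give a primitive condition for stability, which covers well-conditioned monotone equations on bounded parameter sets. For $s=3$, the bias remainder $(p/n)^{3/2}$ thus holds without the logarithms and the restriction $n\gtrsim p^{3/2}$ of [12], and without the nonrandom Jacobian of [18]. For $s\ge4$, it is smaller than the errors in [12], [16] and [18].

Our moment condition is of the kind used in [12]. It neither implies nor follows from the matrix norm conditions of [16]. It suits random designs, and in general it fails for fixed designs of growing dimension. Proposition 2.1 shows how the exponents of [16] arise when the directional bounds are allowed to grow with $p$.

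The main obstacle is that Taylor remainders are not uniformly small. For standard normal $x_i$, the tensor $n^{-1}\sum_i x_i^{\otimes3}$ has a value of order $p^{3/2}/n$ in the direction of $x_1$, once $p\gg n^{2/3}$. We therefore evaluate the remainder at a single random point, a polynomial approximation to $\hat\beta$ that depends only weakly on each observation.

Several of our devices have precedents. Rooted trees are a standard way to index derivatives of implicit functions; see Bonhomme, *et al.* (2026)[2] for moment conditions. Liu, *et al.* (2026)[13] bound moments involving Gram matrices by counting the cycles of a graph, and Lemma 6.3 uses the same principle for general tensors. The replacement of two observations in Lemma 6.5 comes from algorithmic stability, as in Bousquet and Elisseeff (2002)[3]. Lemma 6.6 adapts the variational method of Catoni and Giulini (2017)[5], with the truncation of Zhivotovskiy (2024)[20] and the counting idea of Oliveira and Rico (2022)[15].

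Section 2 states the results. Sections 3 and 4 apply them to generalized linear models (GLM) and to regularized regression. Section 5 lists the assumptions, and Section 6 gives the proofs.

## 2. The Bias Expansion

In this section, we define the terms $b_\ell$ and state the upper and lower bounds.

Write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_o$ for the operator norm, $|X|_\nu=(\mathbb E\|X\|^\nu)^{1/\nu}$ and $\bar X=X-\mathbb EX$. Let $H_n=\mathbb E\dot\Psi_n(\beta_0)$, which we assume invertible, and let $J_n=\mathrm{Var}(\Psi_n(\beta_0))$. Normalize the equations by

$$f_i(t)=nH_n^{-1}\psi_i(\beta_0+t),\qquad F=\frac1n\sum_{i=1}^nf_i,\qquad A_k=F^{(k)}(0).\tag{2.1}$$

Each $A_k$ is a $k$-linear map into $\mathbb R^p$, with $\mathbb EA_0=0$ and $\mathbb EA_1=I$. Put $U_1=-A_0$. For $m\ge2$, with all $m_a\ge1$, put

$$U_m=-\sum_{k=2}^m\frac1{k!}\sum_{m_1+\dots+m_k=m}(\mathbb EA_k)[U_{m_1},\dots,U_{m_k}]-\sum_{k=1}^{m-1}\frac1{k!}\sum_{m_1+\dots+m_k=m-1}\bar A_k[U_{m_1},\dots,U_{m_k}].\tag{2.2}$$

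Call $\bar A_0$ a *tree statistic* of order 1. If $T_1,\dots,T_k$ are tree statistics of total order $m$, then $\bar A_k[T_1,\dots,T_k]$ for $k\ge1$ is one of order $m+1$, and $(\mathbb EA_k)[T_1,\dots,T_k]$ for $k\ge2$ is one of order $m$. The order counts the random factors. Each $U_m$ is a fixed linear combination of tree statistics of order $m$.

For a tree statistic $T$ of order $m$, the moment-cumulant formula gives

$$\mathbb ET=\sum_\pi T_\pi.\tag{2.3}$$

Here $\pi$ runs over the partitions of the $m$ random factors into blocks of size at least two. The vector $T_\pi$ is obtained by writing $T$ in coordinates and replacing the product of the random entries in each block by their joint cumulant. If $\pi$ has $|\pi|$ blocks, we call $m-|\pi|$ the *level* of $T_\pi$. It lies between $m/2$ and $m-1$. Define

$$b_\ell=\text{the sum of the terms of level }\ell\text{ in }\mathbb EU_{\ell+1}+\dots+\mathbb EU_{2\ell}.\tag{2.4}$$

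For i.i.d. observations from a fixed model, $n^\ell b_\ell$ does not depend on $n$. The first term is formula (2.2) of [16]:

$$b_1=\mathbb EU_2=H_n^{-1}\big(\mathbb E(\dot\Psi_nH_n^{-1}\Psi_n)-\tfrac12c_n\big),\qquad c_{n,j}=\mathrm{Tr}\big(H_n^{-\top}\mathbb E(\ddot\Psi_{n,j})H_n^{-1}J_n\big),\tag{2.5}$$

with all functions evaluated at $\beta_0$.

Assumptions (A1)–(A3) are stated in Section 5. They involve an integer $s\ge2$, constants $L\ge1$ and $r>0$, and an effective dimension $d\ge1$. The basic case is $d=p$. In this section, $C$ depends only on $s,L,r$.

**Theorem 2.1.** *Assume the moment condition (A1) and the stability condition (A2), and let $d\le n$.*

*(i) (Stochastic expansion)*

$$\mathbb E\Big\|\hat\beta-\beta_0-\sum_{m=1}^{s-1}U_m\Big\|\le C(d/n)^{s/2}.\tag{2.6}$$

*(ii) (Bias) We have $\|b_\ell\|\le C(d/n)^\ell$ for $1\le\ell<s/2$, and*

$$\Big\|\mathrm{Bias}(\hat\beta)-\sum_{1\le\ell<s/2}b_\ell\Big\|\le C(d/n)^{s/2}.\tag{2.7}$$

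**Remark 2.1.** Take $d=p$. For $s=2$ the bias is $O(p/n)$. The error of (2.5) is $O((p/n)^{3/2})$ for $s=3$ and $O((p/n)^2)$ for $s=4$. Both are $o(p/n)$ whenever $p=o(n)$. In [16], the remainder falls below the bound given there for $b_1$ only when $p=o(n^{1/6})$, or $p=o(n^{1/2})$ under the stronger conditions.

The next theorem replaces (A2) by a condition on the individual estimating functions. It also expands the mean squared error (MSE).

**Theorem 2.2.** *Assume (A1) and (A3), and let $d\le n$. There are a radius $\rho\in(0,r]$, depending only on $s,L,r$, and an event $G$ with $\mathbb P(G^c)\le C(d/n)^{s^2}$, on which (1.1) has exactly one root $\beta^*$ in the ball $\|\beta-\beta_0\|\le\rho$. This root is interior to the ball. Suppose that*

$$\hat\beta=\beta^*\text{ on }G,\qquad\|\hat\beta-\beta_0\|\le L(n/d)^{s(s-1)/2}\text{ on }G^c.\tag{2.8}$$

*Then the conclusions of Theorem 2.1 hold, and (2.6) holds in the norm $|\cdot|_2$ as well. If $s\ge3$, then also*

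$$\big|\,\mathbb E\|\hat\beta-\beta_0\|^2-\mathrm{Tr}(H_n^{-1}J_nH_n^{-\top})\big|\le C(d/n)^2.\tag{2.9}$$

In this setting, if the trace in (2.9) is of exact order $d/n$, the variance dominates the squared bias throughout the range $d=o(n)$.

**Optimality.** The remainder and the size of each term are best possible.

**Theorem 2.3.** *For each $s\ge2$ there are constants $L,c>0$ for which the following equations exist. Both have i.i.d. observations and a unique root $\hat\beta$, and both satisfy (A1)–(A3) with $d=p$ and $r=1$.*

*(i) For all $1\le p\le n$, there is an equation with $b_\ell=0$ for every $\ell$ and $\|\mathrm{Bias}(\hat\beta)\|\ge c(p/n)^{s/2}$. Near $\beta_0$ it coincides with the equation of the sample mean.*

*(ii) For all $2\le p\le n$, there is a real analytic estimating function, not depending on $n$ or $s$, for which*

$$\mathrm{Bias}(\hat\beta)=\big((1+1/n)^{-(p-1)/2}-1\big)e_1,\qquad\|b_\ell\|\ge\frac1{\ell!}\Big(\frac{p-1}{2n}\Big)^\ell\quad(\ell\ge1),$$

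*where $e_1$ is the first coordinate vector.*

**Remark 2.2.** The sample mean is unbiased. By (i), no formula built from the law of the derivatives at $\beta_0$ can therefore improve on the rate (2.7) uniformly. By (ii), extra smoothness does not reduce the error $p^2/n^2$ of the first order formula, and asymptotic unbiasedness requires $p=o(n)$ in general.

**Growing curvature.** Let (A1$^\Lambda$) and (A2$^\Lambda$) be the variants in Section 5 that allow the $k$-th derivative to have directional size $\Lambda^{k-1}$.

**Proposition 2.1.** *Assume (A1$^\Lambda$) and (A2$^\Lambda$), with $\Lambda\ge1$ and $\Lambda^2d\le n$. Then the left side of (2.7) is at most $C\Lambda^{s-1}(d/n)^{s/2}$.*

The two sets of conditions in [16] allow derivatives of the sizes given by $\Lambda=p^{3/2}$ and $\Lambda=p^{1/2}$. For $d=p$ and $s=3$, these choices return the rates $p^{9/2}n^{-3/2}$ and $p^{5/2}n^{-3/2}$. Each further derivative gains a factor $\Lambda\sqrt{p/n}$.

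## 3. Bias Expansions in GLM

In this section, we check the assumptions for equations of the form

$$\psi_i(\beta)=g(Y_i,x_i^\top\beta)\,x_i,\tag{3.1}$$

with independent pairs $(x_i,Y_i)$. In a GLM, $g(y,\eta)$ is the derivative of the log-likelihood in the linear predictor $\eta$. Let $g$ be $s$ times continuously differentiable in $\eta$. Suppose that for some $K\ge1$, all $i$ and all unit vectors $u$,

$$|u^\top x_i|_{2s^2(s+1)}\le K,\quad|g(Y_i,x_i^\top\beta_0)|_{4s^2}\le K,\quad\max_{1\le k\le s}\sup_{y,\eta}|\partial_\eta^kg|\le K,\quad\|nH_n^{-1}\|_o\le K.\tag{3.2}$$

The coordinates of $x_i$ may be dependent and unbounded.

**Corollary 3.1.** *Assume (3.2), that the log-likelihood is concave in $\eta$, and that $\|\beta_0\|\le K$. Let $\hat\beta$ maximize the likelihood over $\|\beta\|\le K+1$. Then for all $p\le n$, (2.6) and (2.7) hold with $d=p$, and so does (2.9) if $s\ge3$. The constants depend only on $s$ and $K$.*

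PROOF. Put $\tilde u=nH_n^{-\top}u_0$, so that $\|\tilde u\|\le K\|u_0\|$. For $1\le k\le s$,

$$|u_0^\top f_i^{(k)}(t)[u_1,\dots,u_k]|\le K|\tilde u^\top x_i|\prod_{a=1}^k|u_a^\top x_i|.$$

Also $u_0^\top f_i(0)=g(Y_i,x_i^\top\beta_0)\,\tilde u^\top x_i$. Hölder's inequality gives (A1) with $\Gamma=I$ and $r=1$. Condition (A3) follows from Remark 5.1(a).

On $G$, the root $\beta^*$ is an isolated stationary point of a concave function, so it is the unique maximizer. Since $\|\hat\beta-\beta_0\|\le2K+1$, condition (2.8) holds and Theorem 2.2 applies. □

**The first order formula.** Consider a correctly specified GLM with inverse link $h$ and conditional variances $V_i$. Formula (2.5) takes the familiar form of [7] and [16], and Corollary 3.1 with $s=4$ gives

$$\mathrm{Bias}(\hat\beta)=-\frac12J_n^{-1}\sum_{i=1}^n\mathbb E\Big(\frac{h_i'h_i''}{V_i}(x_i^\top J_n^{-1}x_i)\,x_i\Big)+O(p^2/n^2),\tag{3.3}$$

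where $h_i'$ and $h_i''$ are evaluated at $x_i^\top\beta_0$.

**Logistic regression.** Here $g=y-h(\eta)$ with $h(\eta)=(1+e^{-\eta})^{-1}$, so $g$ and all its derivatives are bounded. The condition on $H_n$ follows from the next observation. If $|u^\top x|_4\le K'|u^\top x|_2$ for all $u$, and $|x^\top\beta|_2\le K'$, then

$$\mathbb E\big(h'(x^\top\beta)xx^\top\big)\succeq c(K')\,\mathbb E(xx^\top),\qquad c(K')>0.\tag{3.4}$$

Indeed, the inequalities of Cauchy–Schwarz and Chebyshev give

$$\mathbb E\big((u^\top x)^2\mathbf 1[|x^\top\beta|>a]\big)\le K'^3a^{-1}\,\mathbb E(u^\top x)^2.$$

Take $a=2K'^3$, and use that $h'$ is bounded below on $[-a,a]$. For logistic regression, (3.2) thus reduces to its first condition and a lower bound on the eigenvalues of $\mathbb E(x_ix_i^\top)$.

Bounded derivatives of $g$ are also required in the verification in [16]. This requirement excludes Poisson regression with the log link.

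## 4. Bias Expansions in Regularized Regression

We illustrate the effective dimension with ridge logistic regression, where $p$ may be much larger than $n$. Let $(x_i,Y_i)$ be i.i.d. copies of $(x,Y)$ with $Y\in\{0,1\}$. The logistic model need not be correct. For $\lambda>0$, let $\hat\beta_\lambda$ minimize

$$\frac1n\sum_{i=1}^n\big(\log(1+e^{x_i^\top\beta})-Y_ix_i^\top\beta\big)+\frac\lambda2\|\beta\|^2$$

over $\mathbb R^p$. The role of $\beta_0$ is played by the minimizer $\beta_\lambda$ of the expected objective. Put

$$\Sigma=\mathbb E(xx^\top),\quad D=\mathbb E\big(h'(x^\top\beta_\lambda)xx^\top\big)+\lambda I,\quad d_\lambda=\max\big\{1,\mathrm{Tr}\big(\Sigma(\Sigma+\lambda I)^{-1}\big)\big\}.$$

**Corollary 4.1.** *Suppose that $|u^\top x|_{2s^2(s+1)}\le K|u^\top x|_2<\infty$ for all $u$, and that $|x^\top\beta_\lambda|_2\le K$. If $d_\lambda\le n$ and $\|\Sigma\|_o/\lambda\le K(n/d_\lambda)^{s(s-1)}$, then for every $p$,*

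$$\Big\|D^{1/2}\Big(\mathbb E\hat\beta_\lambda-\beta_\lambda-\sum_{1\le\ell<s/2}b_\ell\Big)\Big\|\le C(s,K)\,(d_\lambda/n)^{s/2}.\tag{4.1}$$

With $\psi=(Y-h(x^\top\beta_\lambda))x-\lambda\beta_\lambda$, the first term is

$$b_1=-\frac1nD^{-1}\,\mathbb E\Big(\big(h'\,x^\top D^{-1}\psi+\tfrac12h''\,x^\top D^{-1}\mathrm{Var}(\psi)D^{-1}x\big)\,x\Big).$$

PROOF. By (3.4), $D\succeq c(\Sigma+\lambda I)$ for some $c=c(K)>0$. Use the parameter $\theta=D^{1/2}\beta$ and the covariates $\tilde x_i=D^{-1/2}x_i$. This multiplies each $b_\ell$ by $D^{1/2}$. The estimating functions become

$$(Y_i-h(\tilde x_i^\top\theta))\,\tilde x_i-\lambda D^{-1}\theta,$$

and each has expected Jacobian $-I$ at the target.

Let $\Gamma=(cD^{-1/2}\Sigma D^{-1/2})^{1/2}$. Then $\|\Gamma\|_o\le1$, $\mathrm{Tr}(\Gamma^2)\le d_\lambda$ and $|u^\top\tilde x_i|_2=c^{-1/2}\|\Gamma u\|$. The penalty term is linear and nonrandom, so it does not enter (A1). Hölder's inequality therefore gives (A1) with $d=d_\lambda$, and Remark 5.1(a) gives (A3).

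Comparing each objective with its value at zero shows that $\|\hat\beta_\lambda\|^2$ and $\|\beta_\lambda\|^2$ are at most $2\lambda^{-1}\log2$. Hence

$$\|D^{1/2}(\hat\beta_\lambda-\beta_\lambda)\|^2\le8(1+\|\Sigma\|_o/\lambda).$$

The root is unique by strict convexity, so (2.8) holds and Theorem 2.2 applies. □

## 5. Assumptions

In this section, we state and discuss the conditions. All random functions and estimators are taken to be measurable.

Fix an integer $s\ge2$ and put $q=2s^2$. Let $\Gamma$ be a symmetric $p\times p$ matrix and $d\ge1$ a number such that

$$\|\Gamma\|_o\le1,\qquad\mathrm{Tr}(\Gamma^2)\le d.$$

The basic choice is $\Gamma=I$ and $d=p$. A *$k$-seminorm* is a function of $k$ vectors that is a seminorm in each of them. Define

$$N_{i,0}(u_0)=|u_0^\top(f_i(0)-\mathbb Ef_i(0))|,\qquad N_{i,1}(u_0,u_1)=|u_0^\top(\dot f_i(0)-\mathbb E\dot f_i(0))u_1|,$$

$$N_{i,k}(u_0,\dots,u_k)=\sup_{\|t\|\le r}|u_0^\top f_i^{(k)}(t)[u_1,\dots,u_k]|,\qquad2\le k\le s.$$

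Each $N_{i,k}$ is a $(k+1)$-seminorm determined by $z_i$.

**(A1)** Each $f_i$ is $s$ times continuously differentiable on a neighborhood of the ball $\|t\|\le r$. For all $i$, all $0\le k\le s$ and all nonrandom $u_0,\dots,u_k$,

$$|N_{i,k}(u_0,\dots,u_k)|_q\le L\prod_{a=0}^k\|\Gamma u_a\|.$$

**(A2)** There are an event $G$ and a random variable $S\ge0$ with $|S|_2\le L$ such that, on $G$,

$$\|\hat\beta-\beta_0-t\|\le S\|F(t)\|\quad\text{for all }\|t\|\le r.\tag{5.1}$$

Moreover, $\mathbb E\big((1+\|\hat\beta-\beta_0\|)\mathbf 1[G^c]\big)\le L(d/n)^{s/2}$.

**(A3)** There is a nonrandom matrix $Q$ with $\|Q\|_o\le1$ and $v^\top Qv\ge1/L$ for all unit $v$. There are also 2-seminorms $M_i$, determined by $z_i$, with $\mathbb E\exp(M_i(u,v)/L)\le2$ whenever $\|\Gamma u\|,\|\Gamma v\|\le1$. For all $i$, all unit $v$ and all $\|t\|\le r$,

$$v^\top Q\big(\dot f_i(t)-\mathbb E\dot f_i(0)\big)v\ge-L-M_i(Q^\top v,v).\tag{5.2}$$

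In (A1) the directions are fixed before the expectation is taken. For example, $\dot f_i=x_ix_i^\top$ is allowed, although its norm is of order $p$.

Condition (A2) plays the role of (B0)–(B1) in [16]. If $\hat\beta$ is a root and $\mathbb B$ is convex, the mean value theorem applied row by row gives (5.1), with $S$ any bound on the inverses of the resulting Jacobians.

**Remark 5.1.** Condition (A3) holds in each of the following cases.

(a) *Monotone equations.* Suppose that $v^\top\dot\psi_i(\beta)v\le0$ for all $v$ and $\beta$. Suppose also that $\|\mathbb E\dot\psi_i(\beta_0)\|_o\le K$ and $-v^\top H_nv\ge n\|v\|^2/K$. Take $Q=-H_n/(nK)$, $M_i=0$ and $L\ge K^2$. Then $Q\dot f_i=-\dot\psi_i/K$, so the left side of (5.2) is at least $-1$.

(b) *Light-tailed Jacobians.* Suppose that $M_i(u,v)=\sup_{\|t\|\le r}|u^\top(\dot f_i(t)-\mathbb E\dot f_i(0))v|$ has the stated exponential moment, and take $Q=I$. This covers (3.1)–(3.2) with sub-Gaussian covariates, without concavity.

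**Remark 5.2.** Let $\Gamma=I$ and $d=p$, and let $p\log(2n)\le cn$ for a small enough $c=c(s,L,r)>0$. Then Theorem 2.2 remains true with (A3) replaced by the pointwise condition

$$\mathbb E\exp(|u^\top\dot f_i(t)v|/L)\le2\quad\text{for all unit }u,v\text{ and all }\|t\|\le r.$$

This is proved in Section 6.3. The tail and nonsingularity conditions of [12], on a ball of fixed radius, imply this condition and (A1) with $s=3$.

The variants used in Proposition 2.1 are as follows.

**(A1$^\Lambda$)** Condition (A1) holds with radius $r/\Lambda$, and with $L\Lambda^{k-1}$ in place of $L$ for $k\ge2$.

**(A2$^\Lambda$)** Condition (A2) holds with radius $r/\Lambda$, and with its last requirement replaced by $\mathbb E\big((1+\Lambda\|\hat\beta-\beta_0\|)\mathbf 1[G^c]\big)\le L(\Lambda^2d/n)^{s/2}$.

## 6. Proofs

In this section, we first set up a calculus of differences and then prove the results of Section 2. We write $\varepsilon=\sqrt{d/n}\le1$. The relation $\lesssim$ hides a constant depending only on $s,L,r$.

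### 6.1. Notation and differences

The *direction* of a vector $y$ is $y/\|y\|$, or $e_1$ if $y=0$. A *statistic* is an $\mathbb R^p$-valued function of $z=(z_1,\dots,z_n)$. Let $z'$ be an independent copy of $z$.

On functions of $(z,z')$, let $\tau_i$ substitute $z_i'$ for $z_i$, let $\nabla_i=1-\tau_i$, and let $\mathbb E_i$ integrate over $z_i$ alone. The operators $\tau_i$ commute and are idempotent. The function $\tau_iy$ does not involve $z_i$, and it has the law of $y$ if $y$ does not involve $z_i'$.

For $I\subset\{1,\dots,n\}$, write $\tau_I$ and $\nabla_I$ for the products over $i\in I$. For a statistic $v$, put

$$[v]_\nu=\max_I\,n^{|I|/2}|\nabla_Iv|_\nu,$$

where $I=\emptyset$ is included. If a multilinear map $X$ does not involve $z_i$ for $i\in I$, repeated telescoping gives

$$\nabla_IX[v_1,\dots,v_k]=\sum X[y_1,\dots,y_k],\qquad y_a=\tau_{I_{a+1}\cup\dots\cup I_k}\nabla_{I_a}v_a.\tag{6.1}$$

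The sum is over all ordered decompositions of $I$ into disjoint, possibly empty, sets $I_1,\dots,I_k$.

A statistic has *degree at most $m$* if it is a sum of functions of at most $m$ observations each. Then $\nabla_Iv=0$ for $|I|>m$, and the Hoeffding decomposition reads

$$v=\sum_{|J|\le m}v_J,\qquad v_J=\mathbb E(\nabla_Jv\mid z_j,\,j\in J).$$

Here $\mathbb E_jv_J=0$ for $j\in J$. A tree statistic of order $m$ has degree at most $m$.

**Lemma 6.1.** *Let $\nu\ge2$. If $v$ has degree at most $m$ and $|v_J|_\nu\le an^{-|J|/2}$ for all $J$, then $[v]_\nu\le C(m,\nu)\,a$.*

PROOF. For martingale differences $\xi_l$ in a Hilbert space, the square function inequality of Burkholder (1988)[4] and Minkowski's inequality give

$$\Big|\sum_l\xi_l\Big|_\nu^2\le(\nu-1)^2\sum_l|\xi_l|_\nu^2.$$

We have $\nabla_Iv=\sum_{J\supset I}\nabla_Iv_J$. Consider the terms with $|J\setminus I|=h$. Grouped by the largest element of $J\setminus I$, they form martingale differences, with $(z_i,z_i')_{i\in I}$ in the initial $\sigma$-field. Within each group, add that largest observation to the initial $\sigma$-field and repeat. After $h$ steps,

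$$\Big|\sum_{J\supset I,\,|J\setminus I|=h}\nabla_Iv_J\Big|_\nu^2\le(\nu-1)^{2h}\,n^h\,4^{|I|}a^2n^{-|I|-h}.$$

Take square roots and sum over $0\le h\le m$. □

The next lemma allows the arguments of a random seminorm to depend on the observation that determines it. For a random vector $y$, define the random variable

$$\|y\|_{(i)}=\|\tau_iy\|+\sqrt d\,\|\nabla_iy\|.$$

Every random unit vector $u$ satisfies

$$\|u\|_{(i)}\le3\sqrt d,\qquad\text{and}\qquad\|u\|_{(i)}=1\text{ if }u\text{ does not involve }z_i.\tag{6.2}$$

**Lemma 6.2.** *Let $N$ be a $k$-seminorm determined by $z_i$, with $|N(u_1,\dots,u_k)|_q\le K\prod_a\|\Gamma u_a\|$ for nonrandom $u_a$. For any random vectors $y_1,\dots,y_k$ that are functions of $(z,z')$, there is a random variable $\Xi$ such that*

$$N(y_1,\dots,y_k)\le\Xi\prod_{a=1}^k\|y_a\|_{(i)},\qquad|\Xi|_q\le2^kK.$$

PROOF. For $J\subset\{1,\dots,k\}$, put $\Xi_J^2=d^{-|J|}\sum N(w_1,\dots,w_k)^2$. In this sum, $w_a$ runs over the coordinate vectors for $a\in J$, and $w_a$ is the direction of $\tau_iy_a$ for $a\notin J$. No $w_a$ involves $z_i$, and $\sum_j\|\Gamma e_j\|^2\le d$. Minkowski's inequality in $L^{q/2}$, applied conditionally on all variables except $z_i$, gives $|\Xi_J|_q\le K$.

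Split $y_a=\tau_iy_a+\nabla_iy_a$, and expand each $\nabla_iy_a$ in coordinates. Subadditivity and the Cauchy–Schwarz inequality give

$$N(y_1,\dots,y_k)\le\sum_J\Xi_J\prod_{a\in J}\sqrt d\,\|\nabla_iy_a\|\prod_{a\notin J}\|\tau_iy_a\|.$$

Take $\Xi=\sum_J\Xi_J$. □

### 6.2. Proof of Theorem 2.1 and Proposition 2.1

The three lemmas of this subsection assume (A1) and $d\le n$. All tree statistics are built from $A_0,\dots,A_{s-1}$. Put $X_{i,k}=f_i^{(k)}(0)-\mathbb Ef_i^{(k)}(0)$, so that $\bar A_k=n^{-1}\sum_iX_{i,k}$. By (A1),

$$|u_0^\top X_{i,k}[u_1,\dots,u_k]|_q\le2L\prod_a\|\Gamma u_a\|,\qquad|u_0^\top(\mathbb EA_k)[u_1,\dots,u_k]|\le L\prod_a\|\Gamma u_a\|.\tag{6.3}$$

The first bound holds for $k\ge0$ and the second for $k\ge2$.

**Lemma 6.3.** *If $T$ is a tree statistic of order $m\le q$, each term of level $\ell$ in (2.3) satisfies $\|T_\pi\|\lesssim\varepsilon^{2\ell}$. The same bound holds for the cumulant expansion of $\mathbb E(T^\top T')$, when $T$ and $T'$ have total order $m\le q$.*

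PROOF. Fix a unit vector $u$. Both $u^\top T$ and $T^\top T'$ are contractions of tensors along the edges of a tree. Each vertex carries $\bar A_k$, or $\mathbb EA_k$ with $k\ge2$, and there are fewer than $2m$ vertices.

Merge the vertices of each block $B$ of $\pi$ into one vertex, carrying their joint cumulant tensor. By independence, this tensor is $n^{-|B|}$ times the sum over $i$ of the joint cumulant tensors of the corresponding $X_{i,k}$. Cumulants are multilinear, so (6.3) and Hölder's inequality bound its value at any vectors $(u_a)$ by

$$Cn^{1-|B|}\prod_a\|\Gamma u_a\|.$$

The powers of $n$ from all blocks multiply to $n^{-\ell}$.

Merging lowers the number of vertices by $m-|\pi|=\ell$ and keeps all edges. The result is a connected multigraph, possibly with loops, that has exactly $\ell$ edges outside a spanning tree. Fix the summation indices $j_1,\dots,j_\ell$ on these edges. This inserts $e_{j_a}$ at both ends of the $a$-th edge and leaves a contraction along a tree.

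A contraction along a tree is at most the product of the injective norms of its tensors, that is, of their suprema over unit arguments. To see this, absorb the leaves one at a time. The term with the fixed indices is therefore at most $Cn^{-\ell}\prod_a\|\Gamma e_{j_a}\|^2$. Summing over the indices gives $C(d/n)^\ell$. Finally, take the supremum over $u$. □

**Lemma 6.4.** *If $T$ is a tree statistic of order $m\le q/2$, then $[T]_{q/m}\lesssim\varepsilon^m$.*

PROOF. We use induction on the number of vertices. Let $\nu=q/m$. Let $T_1,\dots,T_k$ be the arguments at the root, with orders $m_1,\dots,m_k$. If $T=(\mathbb EA_k)[T_1,\dots,T_k]$, the claim follows from (6.1), (6.3) and Hölder's inequality.

Otherwise $T=n^{-1}\sum_iw_i$, where $w_i=X_{i,k}[T_1,\dots,T_k]$ and $m=1+\sum_am_a$. This includes the initial case $k=0$. We claim that for $i\notin I$ and $|I|\le m$,

$$|\nabla_Iw_i|_\nu\lesssim\sqrt d\,\varepsilon^{m-1}n^{-|I|/2},\qquad|\mathbb E_i\nabla_Iw_i|_\nu\lesssim\varepsilon^mn^{-|I|/2}.\tag{6.4}$$

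It suffices to treat one term $W=X_{i,k}[y_1,\dots,y_k]$ of (6.1). The vectors $\tau_iy_a$ and $\nabla_iy_a$ have the laws of $\nabla_{I_a}T_a$ and $\nabla_{I_a\cup\{i\}}T_a$, respectively. Also $\|\nabla_iy_a\|_{(i)}=\sqrt d\,\|\nabla_iy_a\|$. The induction hypothesis therefore gives

$$\big|\,\|y_a\|_{(i)}\big|_{q/m_a}\lesssim\varepsilon^{m_a}n^{-|I_a|/2},\qquad\big|\,\|\nabla_iy_a\|_{(i)}\big|_{q/m_a}\lesssim\varepsilon^{m_a+1}n^{-|I_a|/2}.\tag{6.5}$$

Let $u$ be the direction of $W$, and apply Lemma 6.2 to $|u^\top X_{i,k}[y_1,\dots,y_k]|$. By (6.2), (6.5) and Hölder's inequality, with $1/q+\sum_am_a/q=1/\nu$, we get the first bound in (6.4).

For the second bound, let $u$ be the direction of $\mathbb E_iW$, which does not involve $z_i$. Since $X_{i,k}$ is centered, $\mathbb E_iX_{i,k}[\tau_iy_1,\dots,\tau_iy_k]=0$. Hence

$$\|\mathbb E_iW\|=\sum_{a=1}^k\mathbb E_i\Big(u^\top X_{i,k}[\tau_iy_1,\dots,\tau_iy_{a-1},\nabla_iy_a,y_{a+1},\dots,y_k]\Big).$$

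Apply Lemma 6.2 to each term. Now $\|u\|_{(i)}=1$ and $\|\tau_iy_b\|_{(i)}\le\|y_b\|_{(i)}$, while $\nabla_iy_a$ contributes an extra factor $\varepsilon$ by (6.5). This proves (6.4).

Now let $|J|\le m$. If $i\notin J$, then $|(w_i)_J|_\nu\le|\mathbb E_i\nabla_Jw_i|_\nu\lesssim\varepsilon^mn^{-|J|/2}$. If $i\in J$, then

$$|(w_i)_J|_\nu\le2|\nabla_{J\setminus\{i\}}w_i|_\nu\lesssim\sqrt{dn}\,\varepsilon^{m-1}n^{-|J|/2}=n\,\varepsilon^mn^{-|J|/2}.$$

At most $m$ indices are of the second kind. Averaging over $i$ gives $|T_J|_\nu\lesssim\varepsilon^mn^{-|J|/2}$, and Lemma 6.1 completes the induction. □

We turn to the Taylor remainders

$$R_i(t)=f_i(t)-\sum_{k<s}\frac1{k!}f_i^{(k)}(0)[t,\dots,t].$$

At a point of norm $a$, a single $R_i$ can have norm $\sqrt d\,a^s$. The next lemma shows that averaging removes the factor $\sqrt d$, provided that the point depends weakly on each observation.

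**Lemma 6.5.** *Let $\nu=q/(s-1)$. Let $V$ be a statistic with $\|V\|\le r$ such that, for all $i\ne j$,*

$$|V|_\nu\le a,\qquad|\nabla_iV|_\nu\le an^{-1/2},\qquad|\nabla_i\nabla_jV|_{\nu/2}\le an^{-1}.$$

*Then $|n^{-1}\sum_iR_i(V)|_2\lesssim a^s$.*

PROOF. Taylor's theorem gives, for $\|t\|\le r$,

$$|u^\top R_i(t)|\le N_{i,s}(u,t,\dots,t),\qquad|u^\top\dot R_i(t)v|\le N_{i,s}(u,v,t,\dots,t).$$

Integrate the second bound along a segment and use convexity in each argument. For $t$ and $t'$ in the ball, this yields

$$|u^\top(R_i(t)-R_i(t'))|\le\max_{w_1,\dots,w_{s-1}\in\{t,t'\}}N_{i,s}(u,t-t',w_1,\dots,w_{s-1}).$$

For $i\ne j$, write

$$R_i(V)=\alpha_{ij}+\delta_{ij},\qquad\alpha_{ij}=R_i(\tau_jV).$$

Since $d\le n$, the variables $\|V\|_{(i)}$ and $\|\tau_jV\|_{(i)}$ have $L^\nu$ norm at most $2a$. Likewise, $\|\nabla_jV\|_{(i)}$ has $L^{\nu/2}$ norm at most $2an^{-1/2}$. Apply Lemma 6.2 to $N_{i,s}$, and then Hölder's inequality, noting that

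$$\frac1q+\frac2\nu+\frac{s-1}\nu=\frac12.$$

For every random unit vector $u$ not involving $z_i$, we obtain

$$|u^\top\alpha_{ij}|_2\lesssim a^s,\qquad|u^\top\delta_{ij}|_2\lesssim a^sn^{-1/2}.\tag{6.6}$$

By (6.2), an arbitrary random unit vector costs a further factor $3\sqrt d$. Thus

$$|R_i(V)|_2+|\alpha_{ij}|_2\lesssim\sqrt d\,a^s,\qquad|\delta_{ij}|_2\lesssim\varepsilon a^s.\tag{6.7}$$

We now bound the four parts of $\mathbb E\big(R_i(V)^\top R_j(V)\big)$. The vector $\alpha_{ij}$ does not involve $z_j$, and $\alpha_{ji}$ does not involve $z_i$. They are therefore independent given all variables other than $z_i$ and $z_j$. Taking $u$ in (6.6) to be the direction of $\mathbb E_i\alpha_{ij}$ shows that $|\mathbb E_i\alpha_{ij}|_2\lesssim a^s$. Hence

$$|\mathbb E(\alpha_{ij}^\top\alpha_{ji})|=\big|\mathbb E\big((\mathbb E_i\alpha_{ij})^\top\mathbb E_j\alpha_{ji}\big)\big|\lesssim a^{2s}.$$

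Next let $u$ be the direction of $\alpha_{ji}$, which does not involve $z_i$. By (6.6) and (6.7),

$$|\mathbb E(\alpha_{ji}^\top\delta_{ij})|\le|\alpha_{ji}|_2\,|u^\top\delta_{ij}|_2\lesssim\varepsilon a^{2s}.$$

The same holds with $i$ and $j$ exchanged. Finally, $|\mathbb E(\delta_{ij}^\top\delta_{ji})|\lesssim\varepsilon^2a^{2s}$ by (6.7). Adding the diagonal terms gives

$$\mathbb E\Big\|\frac1n\sum_iR_i(V)\Big\|^2\lesssim\frac dn\,a^{2s}+a^{2s}\lesssim a^{2s}.\qquad\square$$

PROOF (of Theorem 2.1). Put $\Delta=U_1+\dots+U_{s-1}$ and $\nu=q/(s-1)$. Lemma 6.4 gives $[\Delta]_\nu\lesssim\varepsilon$. We show that $\Delta$ nearly solves the equation, and then apply (A2).

*The polynomial part.* For a formal variable $\zeta$, let

$$P_\zeta(t)=\sum_{k<s}\frac1{k!}(\mathbb EA_k+\zeta\bar A_k)[t,\dots,t].$$

Then $F=P_1+n^{-1}\sum_iR_i$. By (2.2), the coefficients of $\zeta^0,\dots,\zeta^{s-1}$ in $P_\zeta(\sum_{m<s}\zeta^mU_m)$ vanish. So $P_1(\Delta)$ is a fixed linear combination of tree statistics with orders between $s$ and $1+(s-1)^2\le q/2$. By Lemma 6.4,

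$$|P_1(\Delta)|_2\lesssim\varepsilon^s.\tag{6.8}$$

*The remainder.* Choose a smooth $\varphi:\mathbb R\to[0,1]$ that equals 1 on $(-\infty,1/4]$ and 0 on $[1,\infty)$. Put $\chi(t)=\varphi(\|t\|^2/r^2)\,t$ and $V=\chi(\Delta)$. Then $\|\chi(t)\|\le\min(r,\|t\|)$, and the first two derivatives of $\chi$ are bounded on unit arguments by a constant depending only on $r$. Consequently,

$$\|\nabla_iV\|\lesssim\|\nabla_i\Delta\|,\qquad\|\nabla_i\nabla_jV\|\lesssim\|\nabla_i\nabla_j\Delta\|+\|\tau_j\nabla_i\Delta\|\,\|\tau_i\nabla_j\Delta\|.$$

Lemma 6.5 applies with $a\lesssim\varepsilon$, and gives

$$\Big|\frac1n\sum_iR_i(V)\Big|_2\lesssim\varepsilon^s.\tag{6.9}$$

*Comparison with the estimator.* Let $E=\{\|\Delta\|\le r/2\}$ and $\tilde t=\Delta\mathbf 1[E]$. On $E$ we have $\tilde t=V=\Delta$, so $F(\tilde t)$ is controlled by (6.8) and (6.9). On $E^c$ we have $F(\tilde t)=-U_1$ and $\tilde t-\Delta=-\Delta$. Use $\mathbf 1[E^c]\le(2\|\Delta\|/r)^{s-1}$ and Hölder's inequality, with $s/\nu\le1/2$. Altogether,

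$$|F(\tilde t)|_2+|\tilde t-\Delta|_2\lesssim\varepsilon^s.\tag{6.10}$$

Applying (5.1) at $t=\tilde t$ gives

$$\|\hat\beta-\beta_0-\Delta\|\le\|\tilde t-\Delta\|+S\|F(\tilde t)\|+(r+\|\hat\beta-\beta_0\|)\mathbf 1[G^c].\tag{6.11}$$

Taking expectations and using the Cauchy–Schwarz inequality proves (i).

For (ii), expand $\mathbb E\Delta$ by (2.3). If $\ell<s/2$, then $2\ell\le s-1$, so the terms of level $\ell$ add up to $b_\ell$. All other terms have level at least $s/2$. Lemma 6.3 and part (i) give both assertions. □

PROOF (of Proposition 2.1). Replace $f_i(t)$ by $\Lambda f_i(t/\Lambda)$. This multiplies $\hat\beta-\beta_0$, $U_m$ and $b_\ell$ by $\Lambda$. The new functions satisfy (A1), except that the bound for $k=0$ is multiplied by $\Lambda$.

A tree statistic of order $m$ is homogeneous in $\bar A_0$ of degree at most $m$, and $m\le2\ell$ for its terms of level $\ell$. Lemmas 6.3 and 6.4 therefore hold with $\Lambda\varepsilon$ in place of $\varepsilon$. Lemma 6.5 does not use the bound for $k=0$. The preceding proof now applies with $\Lambda\varepsilon\le1$ in place of $\varepsilon$, and gives the remainder $C(\Lambda\varepsilon)^s$. Divide by $\Lambda$. □

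### 6.3. Proof of Theorem 2.2

**Lemma 6.6.** *Let $N_1,\dots,N_n$ be independent random $k$-seminorms, and let $\omega\ge0$ be a nondecreasing function. Suppose that $\mathbb E\exp\omega(N_i(w_1,\dots,w_k))\le e^a$ whenever all $\|\Gamma w_j\|\le3$. For $R\ge1$, let $\mathcal K=\{w:\|\Gamma w\|\le1,\ \|w\|\le R\}$. Then for $y>0$, with probability at least $1-e^{-y}$,*

$$\sup_{u\in\mathcal K^k}\sum_{i=1}^n\omega(N_i(u))\le2^k(na+kdR^2+y).$$

PROOF. Let $\mu$ be the law of $k$ independent $\mathcal N(0,I/d)$ vectors, and put

$$Z=\int\exp\Big(\sum_i\omega(N_i(w))\Big)\mathbf 1\big[\max_j\|\Gamma w_j\|\le3\big]\,d\mu(w).$$

Then $\mathbb EZ\le e^{na}$, so $\log Z\le na+y$ with probability at least $1-e^{-y}$.

Let $\xi_1,\dots,\xi_k$ be independent $\mathcal N(0,I/d)$ vectors, each conditioned on $\|\Gamma\xi_j\|\le2$. Each conditioning event is symmetric, and has probability at least $3/4$ by Markov's inequality. For $u\in\mathcal K^k$, let $\phi_u$ be the density of $u+\xi$ with respect to $\mu$. Since $\xi$ is centered,

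$$\mathbb E_\xi\log\phi_u(u+\xi)\le k\log\frac43+\frac d2\sum_j\|u_j\|^2\le kdR^2.$$

As $\|\Gamma(u_j+\xi_j)\|\le3$, Jensen's inequality gives, for all such $u$ at once,

$$\mathbb E_\xi\sum_i\omega(N_i(u+\xi))\le\log Z+kdR^2.$$

By convexity in each argument, $N_i(u)$ is at most the largest of the $2^k$ values $N_i(u_1\pm\xi_1,\dots,u_k\pm\xi_k)$. By symmetry, $\omega(N_i(u))\le2^k\,\mathbb E_\xi\,\omega(N_i(u+\xi))$. The lemma follows. □

PROOF (of Theorem 2.2). We shall choose constants $K\ge L$, $\theta\ge1$, $\rho\le\min(r,1)$ and $\eta\le1$, in this order. The constants $C$ in (6.13)–(6.15) do not depend on these choices. Assume first that $d\le\eta\rho^2n$.

*Strong monotonicity.* We show that, with probability at least $1-4e^{-\eta n}$,

$$v^\top Q\dot F(t)v\ge\frac1{2L}\quad\text{for all unit }v\text{ and all }\|t\|\le\rho.\tag{6.12}$$

Put $u=Q^\top v$ and $D_i=u^\top(\dot f_i(t)-\mathbb E\dot f_i(0))v$. Since $\mathbb E\dot F(0)=I$, it suffices to show that $n^{-1}\sum_iD_i\ge-1/(2L)$. Let $\kappa(x)=\max(-K,\min(x,K))$. By (5.2),

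$$D_i\ge\kappa(D_i)-(M_i(u,v)+L-K)_+.$$

We apply Lemma 6.6 three times, with $R=2/\rho$ and $y=\eta n$, so that $dR^2\le4\eta n$. For $M_i$, take $\omega(x)=(x+L-K)_+/(9L)$ and $a=3e^{-K/(9L)}$. For $N_{i,1}$ and $N_{i,2}$, take $\omega(x)=\mathbf 1[x>\theta]$; Chebyshev's inequality allows $a=C\theta^{-2}$. Outside an event of probability $3e^{-\eta n}$, and for all arguments in $\mathcal K$,

$$\frac1n\sum_i(M_i+L-K)_+\le C(e^{-K/(9L)}+\eta),\qquad\frac1n\sum_i\mathbf 1[N_{i,k}>\theta]\le C(\theta^{-2}+\eta)\quad(k=1,2).\tag{6.13}$$

Sudakov's inequality (Ledoux and Talagrand (1991)[11], Theorem 3.18) states that a $\rho$-separated subset of a set of Gaussian width $w$ has at most $\exp(Cw^2/\rho^2)$ points. The image of the unit ball under $\Gamma$ has width at most $\sqrt d$. The unit ball therefore contains a $\rho$-net $\mathcal S$ for the seminorm $\|\Gamma\cdot\|$, with $\log|\mathcal S|\le C\eta n$.

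For $u_0,v_0\in\mathcal S$, the variable $u_0^\top X_{i,1}v_0$ is centered and has variance at most $L^2$. Hence $\mathbb E\kappa(u_0^\top X_{i,1}v_0)\ge-L^2/K$. By Hoeffding's inequality and a union bound, outside an event of probability $e^{-\eta n}$,

$$\frac1n\sum_i\kappa(u_0^\top X_{i,1}v_0)\ge-\frac{L^2}K-CK\sqrt\eta\quad\text{for all }u_0,v_0\in\mathcal S.\tag{6.14}$$

Let $u_0$ and $v_0$ be net points for $u$ and $v$. Then

$$|D_i-u_0^\top X_{i,1}v_0|\le N_{i,2}(u,v,t)+N_{i,1}(u-u_0,v)+N_{i,1}(u_0,v-v_0).$$

The vectors $u$, $v$, $u_0$, $t/\rho$, $(u-u_0)/\rho$ and $(v-v_0)/\rho$ all lie in $\mathcal K$. By (6.13), the right side is at most $3\rho\theta$, except for a fraction $C(\theta^{-2}+\eta)$ of the indices. Since $\kappa$ is 1-Lipschitz and bounded by $K$, we conclude that

$$\frac1n\sum_iD_i\ge-C\big(K^{-1}+e^{-K/(9L)}+K\theta^{-2}+\rho\theta+K\sqrt\eta\big).\tag{6.15}$$

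Choose $K$ large, then $\theta$ large, then $\rho$ and $\eta$ small. This proves (6.12).

*The root.* Let $G$ be the intersection of the event just constructed with $\{\|F(0)\|<\rho/(2L)\}$. Lemma 6.4 gives $|F(0)|_q\lesssim\varepsilon$. Since $d\ge1$,

$$\mathbb P(G^c)\lesssim e^{-\eta n}+\varepsilon^q\lesssim\varepsilon^q=(d/n)^{s^2}.$$

On $G$, integrating (6.12) gives

$$(t-t')^\top Q(F(t)-F(t'))\ge\frac{\|t-t'\|^2}{2L}\qquad(\|t\|,\|t'\|\le\rho).\tag{6.16}$$

In particular, $t^\top QF(t)>0$ when $\|t\|=\rho$. By Brouwer's theorem, $QF$ has a zero $t^*$ in the open ball. The matrix $Q$ is invertible, so $F(t^*)=0$. By (6.16), $\|t-t^*\|\le2L\|F(t)\|$ throughout the closed ball, which also proves uniqueness.

If $d>\eta\rho^2n$, take $G=\emptyset$. The bound on $\mathbb P(G^c)$ then holds after enlarging the constant.

*The expansions.* In either case, (2.8) gives

$$\mathbb E\big((1+\|\hat\beta-\beta_0\|)^2\mathbf 1[G^c]\big)\lesssim\varepsilon^{-2s(s-1)}\varepsilon^{2s^2}=\varepsilon^{2s}.$$

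Thus (A1) and (A2) hold with radius $\rho$, with $S=2L$, and with a larger constant in place of $L$. Theorem 2.1 applies. Moreover, (6.10) and (6.11) give $|\hat\beta-\beta_0-\Delta|_2\lesssim\varepsilon^s$.

For $s\ge3$, Lemma 6.4 now yields $|\hat\beta-\beta_0-U_1-U_2|_2\lesssim\varepsilon^3$, $|U_2|_2\lesssim\varepsilon^2$ and $|U_1|_2\lesssim\varepsilon$. Therefore

$$\mathbb E\|\hat\beta-\beta_0\|^2=\mathbb E\|U_1\|^2+2\,\mathbb E(U_1^\top U_2)+O(\varepsilon^4).$$

The first term is the trace in (2.9). The second has three random factors, so all its terms have level 2. It is $O(\varepsilon^4)$ by Lemma 6.3. □

PROOF (of Remark 5.2). Take $\rho=\min(r,1/(4L))$. By (A1), $\|\mathbb E\dot F(t)-I\|_o\le1/4$ for $\|t\|\le\rho$.

Take an $n^{-3}$-net of this ball and a $1/4$-net of the unit sphere. By Bernstein's inequality, $\|\dot F(t)-\mathbb E\dot F(t)\|_o\le1/8$ on the first net, except with probability $2\cdot81^p(3n^3)^pe^{-c'n}$. For small $c$, this is at most $2e^{-c'n/2}$.

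The Lipschitz constant of $\dot F$ is at most

$$\frac1n\sum_i\Big(\sum_{j,k,l}N_{i,2}(e_j,e_k,e_l)^2\Big)^{1/2},$$

whose $L^q$ norm is at most $Lp^{3/2}$. It exceeds $n^3/8$ with probability $O(n^{-3q/2})$. So, with probability $1-O(\varepsilon^q)$, we have $\|\dot F(t)-I\|_o\le1/2$ on the whole ball. This gives (6.12) with $Q=I$, and the rest of the proof of Theorem 2.2 is unchanged. □

### 6.4. Proof of Theorem 2.3

Let the $z_i$ be i.i.d. $\mathcal N(0,I_p)$ with sample mean $\bar z_n$, and let $\varepsilon=\sqrt{p/n}$. Consider

$$\psi_i(\beta)=\beta-z_i-\gamma(\beta)e_1,$$

where $\gamma$ is smooth, $\gamma(0)=0$, $\dot\gamma(0)=0$ and $\|\dot\gamma\|\le2/3$. Then $\beta_0=0$ and $H_n=nI$. By the contraction principle there is a unique root, and

$$\hat\beta=\bar z_n+\gamma(\hat\beta)e_1,\qquad\mathrm{Bias}(\hat\beta)=\mathbb E\gamma(\hat\beta)\,e_1.$$

Condition (A2) holds with $S=3$ and $G$ the whole sample space. Condition (A3) holds with $Q=I$ and $M_i=0$. Condition (A1) holds with $\Gamma=I$ if the derivatives of $\gamma$ of orders $2,\dots,s$ are bounded on unit arguments by a constant depending only on $s$.

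To check this, note that each derivative of $t\mapsto\varphi(\|t\|^2)$ is a fixed finite sum of terms $\varphi^{(j)}(\|t\|^2)$ times products of inner products of $t$ and the arguments. It is thus bounded independently of $p$ when $\varphi$ is smooth and $\varphi'$ has compact support, or when $\varphi(x)=e^{-x/2}$.

(i) Choose a smooth $\varphi:\mathbb R\to[0,1]$ that equals 0 on $(-\infty,1/32]$ and 1 on $[1/16,\infty)$. Put

$$\gamma(\beta)=c_0\,\varepsilon^s\varphi(\|\beta\|^2/\varepsilon^2).$$

Its $k$-th derivative is at most $c_0C_k\varepsilon^{s-k}\le c_0C_k$ for $1\le k\le s$. All the requirements hold for a small constant $c_0=c_0(s)\le1/4$. Since $\gamma$ vanishes near 0, we have $U_m=0$ for $m\ge2$, and every $b_\ell$ is zero.

If $\|\bar z_n\|\ge\varepsilon/2$, then $\|\hat\beta\|\ge\varepsilon/4$, and so $\gamma(\hat\beta)=c_0\varepsilon^s$. By the Paley–Zygmund inequality, this event has probability $\mathbb P(\chi_p^2\ge p/4)\ge3/16$. As $\gamma\ge0$, we obtain $\|\mathrm{Bias}(\hat\beta)\|\ge3c_0\varepsilon^s/16$.

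(ii) Take $\gamma(\beta)=\exp(-\frac12\sum_{j=2}^p\beta_j^2)-1$, for which $\|\dot\gamma\|\le e^{-1/2}<2/3$. The last $p-1$ coordinates of $\hat\beta$ are those of $\bar z_n$, and a Gaussian integral gives the stated bias.

For fixed $p$, the vector $n^\ell b_\ell$ does not depend on $n$, and Theorem 2.1 applies for every $s$. By uniqueness of asymptotic expansions in powers of $1/n$,

$$b_\ell=\binom{-(p-1)/2}{\ell}n^{-\ell}e_1.$$

This gives the lower bound on $\|b_\ell\|$. □
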